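# Optimal Selective Nonparametric Regression via Multiscale Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression model that may abstain at cost $\lambda$ has to decide whether the conditional variance at the query point exceeds $\lambda$. Noskov, Fishkov and Panov (2023) make this decision by a test with one bandwidth and bound the pointwise excess risk from above. We construct a multiscale procedure whose finite-sample bound is, up to constants, at least as good as theirs for all bandwidths at once. It covers arbitrary Hölder smoothness and needs no smoothness of the design density. We then determine the optimal risk in three regimes: the minimax risk with its exact constant, the exact exponent when the variance approaches $\lambda$ more slowly than the minimax rate, and the exact exponential rate at each fixed distribution with positive variance for which abstention is strictly better than prediction. One procedure attains both exponents and comes arbitrarily close to the minimax constant. In the last regime its risk is exponentially small in the sample size, while the risk of the earlier test with a vanishing bandwidth is at least $e^{-o(n)}$.

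**Keywords:** selective regression, Chow risk, multiscale testing, minimax constant, large deviations

## 1. Introduction

When a wrong prediction is expensive, it can be better to pay a fixed price and pass the case to an expert. Under squared loss, the right choice depends on the noise level at the query point, which must itself be learned. We ask how small the resulting excess risk can be.

**Related Works.** The fixed-cost model of abstention is due to Chow (1970). Zaoui et al. (2020) studied plugin rules for regression and bounded their integrated risk. The closest work is Noskov et al. (2023). They test the variance with a Nadaraya–Watson statistic and show that the pointwise risk behaves differently on the two sides of the threshold. We know of no earlier lower bounds or exact constants for this risk. Rates for estimating the variance itself are studied by Wang et al. (2008) and Shen et al. (2020), and for constant variance by Aronow and Lopatto (2026) and Dobriban et al. (2026). As in that literature, we remove the mean by local contrasts.

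Several of our tools come from work on a Gaussian mean. Optimal recovery and its scaling properties are due to Donoho (1994) and Donoho and Low (1992). Yata (2021) used optimal recovery to find minimax regret rules for the sign of a linear functional, and our minimax constant is a counterpart of that result for variances. Korostelev (1996) and Puhalskii and Spokoiny (1998) obtained minimax large-deviation asymptotics, and Lepski and Tsybakov (2000) obtained exact results for testing at a point. Scale-dependent critical values appear in Dümbgen and Spokoiny (2001). Balsubramani et al. (2019) classify by the smallest significant neighbourhood, whereas our scan runs in the opposite direction. Our global check follows the idea of the universal test of Hoeffding (1965), and our lower bounds on exponents use the classical change of measure (Bahadur, 1971).

**Setup.** We keep the Gaussian heteroskedastic model and the risk of Noskov et al. (2023). The mean, the variance and the design density are unknown. The bandwidth best suited to the test depends on the gap $\Delta=|\sigma^2(x)-\lambda|$, which is unknown as well. The main difficulty is to be optimal for all gaps with one rule.

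Our **contributions** are as follows.

- We prove a finite-sample bound whose exponent, for small gaps and variance of smoothness $s$, has order $np(x)\Delta^{2+d/s}$. A test with bandwidth $h$ gives $nh^dp(x)\Delta^2$, and only for $h\lesssim\Delta^{1/s}$.
- We find the exact minimax constant and the exact constant in this exponent, with matching lower bounds.
- We find the optimal exponential rate at individual distributions, and show that the earlier test does not have a positive rate.

Section 2 defines the problem and Section 3 describes the procedure. Section 4 states the results and Section 5 concludes. All proofs are in the appendices. The paper is theoretical and contains no experiments.

## 2. Regression with Abstention

**Model 1.** The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d. The covariate $X_i$ has density $p$ on $\mathbb R^d$, and $Y_i=f(X_i)+\sigma(X_i)\xi_i$ with $\xi_i\sim\mathcal N(0,1)$ independent of $X_i$.

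We call $(p,f,\sigma^2)$ an *instance*. Fix a point $x$ and a cost $\lambda>0$. A procedure returns a prediction $\widehat f$ and a decision $\widehat\alpha\in\{0,1\}$. It pays $\lambda$ if it abstains ($\widehat\alpha=1$), and $\sigma^2(x)+(\widehat f-f(x))^2$ if it accepts. The oracle uses $f(x)$ and $\alpha=\mathrm I\{\sigma^2(x)\ge\lambda\}$. Subtracting the oracle's loss gives the expected excess risk, as in Noskov et al. (2023):

$$
\mathcal E=\mathbb E\big[(\widehat f-f(x))^2\,\mathrm I\{\widehat\alpha=0\}\big]+\Delta\,\mathbb P(\widehat\alpha\ne\alpha). \tag{1}
$$

## 3. Abstention via Multiscale Testing of Variance Values

For $s>0$ and $\ell=\lceil s\rceil-1$, define the Hölder seminorm

$$
[g]_s=\sup_{u\ne u'}\frac{\|D^\ell g(u)-D^\ell g(u')\|}{\|u-u'\|^{s-\ell}},
$$

with the operator norm in the numerator. Fix positive $s,s_f,L,L_f,M$. Let $\mathcal F=\{g:[g]_{s_f}\le L_f\}$. Let $\mathcal V$ consist of the functions $v\ge0$ with $[v]_s\le L$ that, if $s>1$, are also $M$-Lipschitz. Members of $\mathcal V$ have modulus of continuity $\omega(r)=Lr^s$ if $s\le1$, and $\omega(r)=Mr$ if $s>1$. Put

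$$
q=1+\frac d{2s},\qquad C_*=\max_{z>0}\ \tfrac12z^{1/q}\,\Phi(-z/2),
$$

where $\Phi$ is the standard normal distribution function. Let $z_0$ be the maximizer.

### 3.1 Construction of the Test

Write $\mathbf Y=(Y_i)_{i\le n}$, $\mathbf g=(g(X_i))_{i\le n}$ and $\Lambda=\operatorname{diag}(\lambda+\omega(\|X_i-x\|))$. We estimate $\sigma^2(x)$ by quadratic forms $\mathbf Y^\top A\mathbf Y$ with $A$ symmetric. With $\widetilde A=\Lambda^{1/2}A\Lambda^{1/2}$, the bias and the stochastic error are measured by

$$
B(A)=\sup_{[g]_s\le L}\Big|\sum_iA_{ii}g(X_i)-g(x)\Big|+\sup_{g\in\mathcal F}|\mathbf g^\top A\mathbf g|,
$$

$$
S(A)^2=\max\Big\{2\|\widetilde A\|_F^2+4\sup_{g\in\mathcal F}\|\Lambda^{1/2}A\mathbf g\|^2,\ \ \frac\lambda q\|\widetilde A\|_{\rm op}\Big\}.
$$

Both depend on the data only through the covariates. For $z>0$, let

$$
\delta(z)=\min_A\{2B(A)+zS(A)\}. \tag{2}
$$

The objective is lower semicontinuous in $(A,X_1,\dots,X_n)$ and coercive in $A$. Hence a measurable minimizer $A_z$ exists whenever $\delta(z)<\infty$ (Rockafellar and Wets, 1998, Theorem 14.37). Set $T_z=\mathbf Y^\top A_z\mathbf Y$, $B_z=B(A_z)$ and $S_z=S(A_z)$.

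The test has two parameters: an integer $k_0\ge4$ and a safety margin $\gamma\ge0$. Call an integer $k\ge k_0$ *active* if $\delta(k)\le\lambda$. Finiteness of $B(A)$ forces $\operatorname{Tr}A=1$, and so $S(A)\ge\lambda\sqrt{2/n}$. There are therefore at most $\sqrt n$ active indices. An active $k$ is *significant* if

$$
|T_k-(\lambda-\gamma)|>B_k+\sqrt k\,S_k .
$$

Let $\widehat k$ be the largest significant index, and let $\widehat k=z_0$ if there is none. The *scan* answers "low" if $T_{\widehat k}<\lambda-\gamma$, and "high" otherwise. If $\delta\equiv\infty$, it answers "high".

### 3.2 Abstention Algorithm

The prediction is $\widehat f=\mathbf w^\top\mathbf Y$, where $\mathbf w$ attains

$$
\widehat R=\min_{\mathbf w\in\mathbb R^n}\Big\{\sup_{g\in\mathcal F}(\mathbf w^\top\mathbf g-g(x))^2+\mathbf w^\top\Lambda\mathbf w\Big\}.
$$

We also check that the sample as a whole is compatible with some member of $\mathcal V_\lambda=\{v\in\mathcal V:v(x)\le\lambda\}$. Take the cube of side $\log(en)$ centred at $x$, and let $R_n$ be its diameter. Divide it into $K_n=\lceil n^{1/(2d)}\rceil^d$ equal cubes $c$, with centres $u_c$ and diameter $D_n$.

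Let $\Pi_c$ be the orthogonal projector onto the vectors that are supported on $\{i:X_i\in c\}$ and orthogonal to $\mathbf g$ for all polynomials $g$ of degree less than $s_f$. Let $\nu_c$ be its rank. Define

$$
G(v)^2=\sum_c\big(\|\Pi_c\mathbf Y\|-\sqrt{\nu_cv(u_c)}\big)^2,
$$

$$
\overline G_n=\big(L_fD_n^{s_f}+\sqrt{\omega(D_n)}\big)\sqrt n+\sqrt{\lambda+\omega(R_n)}\,\big(\sqrt{2K_n}+\sqrt{2\log n}\big).
$$

Note that $\overline G_n=o(\sqrt n)$.

> **Algorithm 1 (multiscale acceptance testing).** Accept $\widehat f$ if all three conditions hold, and abstain otherwise:
> 1. the scan answers "low";
> 2. $\widehat R\le\lambda$;
> 3. $\inf_{v\in\mathcal V_\lambda}G(v)\le\overline G_n$.

The algorithm uses the constants that define $\mathcal F$ and $\mathcal V$. It needs no bandwidth and no information about $p$ or $\Delta$.

## 4. Theoretical guarantees

**Assumption 1.** $f\in\mathcal F$.

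**Assumption 2.** $\sigma^2\in\mathcal V$.

The smoothness conditions of Noskov et al. (2023) imply both assumptions with $s=s_f=2$. We replace their bounded Lipschitz density by a local lower bound.

**Assumption 3.** $p\ge p_0>0$ on the ball of radius $\rho\in(0,1]$ around $x$.

**Theorem 1.** *Let Assumptions 1–3 hold. There are constants $C_0,C,c>0$, depending only on $d,s,s_f,L,L_f,M,\lambda,k_0$, with the following property. Put*

$$
\vartheta_n=(np_0)^{-\frac{2s_f}{2s_f+d}}+\frac1{np_0\rho^d},\qquad e_n=(np_0)^{-2s_f/d},
$$

$$
J(t)=np_0\,(t\wedge1)^2\,(t^{1/s}\wedge\rho)^d\ \mathrm I\{t\ge C_0e_n\}.
$$

*Then, for all $n$ and all $\gamma\ge0$, Algorithm 1 satisfies:*

- *if $\sigma^2(x)\ge\lambda$, then $\ \mathcal E\le C(\vartheta_n+\Delta)\,e^{-cJ(\Delta+\gamma)}$;*
- *if $\sigma^2(x)<\lambda$, then $\ \mathcal E\le C\vartheta_n+C\Delta\,e^{-cJ((\Delta-\gamma)_+)}$.*

*If $2s_f/d\ge s/(2s+d)$, in particular if $s_f=s$, the indicator in $J$ may be dropped.*

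We compare this with the full statement of the main theorem of Noskov et al. (2023, Appendix A), which retains the gap-dependent terms omitted from their abridged statement. In their setting one can take $p_0=p(x)/2$ and let $\rho$ be the minimum of $1$, $p(x)/(2L_p)$ and the distance from $x$ to the boundary of the support. Here $L_p$ is the Lipschitz constant of $p$. Their test of level $\beta\le1/2$ corresponds to a margin $\gamma\asymp\Phi^{-1}(1-\beta)(nh^dp(x))^{-1/2}$.

With $t=\Delta\pm\gamma$, their exponent is at most of order $nh^dp(x)(t\wedge1)^2$, and it requires $h\lesssim\sqrt t\wedge\rho$. It is therefore $O(J(t))$ for every admissible $h$. Also, $\vartheta_n\lesssim h^4+(nh^dp(x))^{-1}$ for every $h\lesssim\rho$. So Theorem 1 gives their bounds for all bandwidths simultaneously, up to constants.

The second theorem identifies the optimal constants. Fix a density $p$ that is continuous and positive at $x$. Assumption 3 then holds with fixed $p_0,\rho$, and $\vartheta_n\asymp n^{-2s_f/(2s_f+d)}$. Define

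$$
\kappa=\inf\Big\{\int_{\mathbb R^d}g^2:\ [g]_s\le1,\ g(0)=1\Big\},\qquad
r_n=\left(\frac{2\lambda^2(2L)^{d/s}}{\kappa\,n\,p(x)}\right)^{\frac s{2s+d}} .
$$

For $s\le1$ the infimum is attained at $(1-\|u\|^s)_+$. Let $\mathcal P$ be the set of instances with this $p$ that satisfy Assumptions 1–2 and $\sigma^2(x)\le2\lambda$.

**Theorem 2.** *Let $\gamma=0$ and $n\to\infty$.*

**(a) Worst case.** *The minimax value of $\sup_{\mathcal P}\mathcal E$ over all procedures has order $r_n+\vartheta_n$, and Algorithm 1 attains this order. If $s_f>sd/(2s+2d)$, then*

$$
\inf_{(\widehat f,\widehat\alpha)}\ \sup_{\mathcal P}\ \mathcal E=(C_*+o(1))\,r_n .
$$

*In that case, for every $\varepsilon>0$ and every sufficiently large $k_0$, Algorithm 1 satisfies $\limsup_n r_n^{-1}\sup_{\mathcal P}\mathcal E\le C_*+\varepsilon$.*

**(b) Vanishing gap.** *Let $\Delta_n\to0$ and $\Delta_n/(r_n+\vartheta_n)\to\infty$. Put*

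$$
E_n=\frac12\Big(\frac{\Delta_n}{r_n}\Big)^{2q}=\frac{\kappa\,n\,p(x)\,\Delta_n^{2+d/s}}{4\lambda^2(2L)^{d/s}} .
$$

*For every $k_0$, with suprema taken within $\mathcal P$, Algorithm 1 satisfies*

$$
\sup_{\sigma^2(x)=\lambda+\Delta_n}\mathcal E=\Delta_ne^{-(1+o(1))E_n},\qquad
\sup_{\sigma^2(x)=\lambda-\Delta_n}\mathcal E\asymp\vartheta_n+\Delta_ne^{-(1+o(1))E_n}.
$$

*The corresponding lower bounds hold for every procedure with $\sup_{\mathcal P}\mathcal E=O(r_n+\vartheta_n)$.*

**(c) Fixed instance.** *Let $f\in\mathcal F$ and $\sigma^2\in\mathcal V$, with $\sigma^2>0$ everywhere and $\sigma^2(x)>\lambda$. Put $\psi(t)=\sqrt{te^{1-t}}$. For every $k_0$, Algorithm 1 satisfies*

$$
\lim_n\mathcal E^{1/n}=\Psi:=\sup_{v\in\mathcal V_\lambda}\int\psi\Big(\frac{v(u)}{\sigma^2(u)}\Big)p(u)\,du\ \in(0,1).
$$

*Conversely, suppose that the excess risk of a procedure tends to zero at every instance that satisfies Assumptions 1–2 and has a density continuous and positive at $x$. Then $\liminf_n\mathcal E^{1/n}\ge\Psi$.*

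The condition on $s_f$ in (a) is equivalent to $\vartheta_n=o(r_n)$. It holds whenever $s_f=s$.

Exponential decay in $n$ is impossible without some prior bound on the smoothness of the variance.

**Corollary 3.** *Fix an instance as in Theorem 2(c). Suppose that a procedure accepts with probability tending to one under $(p,f,v)$ whenever $v=\sigma^2(1-\varphi)$, $\varphi\in C_c^\infty$, $0\le\varphi<1$ and $v(x)<\lambda$. Then $\mathcal E\ge e^{-o(n)}$ at $(p,f,\sigma^2)$.*

Under the assumptions of Noskov et al. (2023), the Nadaraya–Watson variance estimator is consistent for each such $v$ when $h\to0$ and $nh^d\to\infty$. The corollary therefore applies to their test at any fixed level, including its plugin version. Thus the improvement concerns the risks themselves, and not only the available bounds.

| Regime | Bound of Noskov et al. | Algorithm 1 | Lower bound |
|---|---|---|---|
| Worst case | $O(r_n)$ | $(C_*+\varepsilon)r_n$ | $(C_*-o(1))r_n$ |
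| $\sigma^2(x)>\lambda$, $r_n\ll\Delta\ll1$ | $\Delta e^{-c(\Delta/r_n)^2}$ | $\Delta e^{-(1/2+o(1))(\Delta/r_n)^{2+d/2}}$ | matches |
| Fixed instance, $\sigma^2(x)>\lambda$ | $e^{-cn^{4/(d+4)}}$ | $(\Psi+o(1))^n$ | matches |

*Table 1: Excess risk for $s=s_f=2$. The earlier test uses $h\asymp n^{-1/(d+4)}$, and logarithmic factors in its conditions are ignored.*

### 4.1 Sketch of the Proof

The statistic $T_j$ detects a gap of size $\delta(j)$ with error probability about $e^{-(j-\sqrt j)^2/2}$. A larger index $k$ can overrule it. However, (2) forces $S_k\le S_j$, so a wrong answer at $k$ requires a deviation of at least $(j+\sqrt k)S_k$. The sum of these probabilities over $k$ costs only a constant factor. This is why adaptation to the gap leaves the exponent unchanged.

It remains to bound $\delta(z)$ by about $z^{1/q}r_n$. We combine local residual sums of squares with optimal recovery weights. These weights exist for any placement of the points within small cells, so only the cell counts matter and $p$ need not be smooth.

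The minimax constant comes from a central limit theorem for $T_{z_0}$. The rate $\Psi$ comes from exponential tilting applied to condition 3 of the algorithm.

## 5. Conclusion

A single multiscale rule attains the optimal exponents of the pointwise Chow risk at vanishing and fixed gaps. When the mean is smooth enough, it also comes arbitrarily close to the minimax constant. The exact constants rely on Gaussian noise and known smoothness classes. We have not studied the computational cost of the rule. For $s_f\le sd/(2s+2d)$ we determine the minimax rate but not its constant.

## Appendix A. Proofs of Auxiliary Results

### A.1 Notation

We write $\mathbb P_X$ and $\mathbb E_X$ for probability and expectation given the covariates. Put

$$
\theta=\max\{1,\sigma^2(x)/\lambda\},\qquad \Sigma=\operatorname{diag}(\sigma^2(X_i)).
$$

Then $\Sigma\preceq\theta\Lambda$. The number of covariates in a cell $c$ is $N_c$. Constants $C,c$ may change from line to line. They do not depend on $k_0$ unless we say so.

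A *bump* is a function $g\in C_c^\infty(\mathbb R^d)$ with $g(0)=1$ and $[g]_s\le1$.

We use Gaussian concentration in the following form: an $H$-Lipschitz function of a standard normal vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2H^2)}$ (Boucheron et al., 2013, Theorem 5.6).

### A.2 Weights

**Lemma 4.** *We have $0<\kappa<\infty$, and the infimum defining $\kappa$ may be restricted to bumps. If $[g]_s\le1$, then $\int g^2\ge\kappa|g(u)|^{2q}$ for every $u$.*

*Proof.* For the last claim, suppose $g(u)\neq0$ and apply the definition of $\kappa$ to $g(u+|g(u)|^{1/s}\,\cdot)/g(u)$.

Bumps exist, so $\kappa<\infty$. Taylor's formula and the equivalence of norms on polynomials give, on every unit cube $Q$,

$$
\|g\|_{C^\ell(Q)}\le C\big(\|g\|_{L^2(Q)}+[g]_s\big). \tag{3}
$$

Hence feasible functions with $\int g^2\le\kappa+1$ are equicontinuous and have bounded derivatives of orders $0,\dots,\ell$. They exceed $1/2$ on a fixed ball, so $\kappa>0$.

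Take such a $g$, and a function $\chi\in C_c^\infty$ with $0\le\chi\le1$ that equals one near the origin. By the Leibniz rule and the derivative bounds, $[g\,\chi(\cdot/R)]_s\le1+o(1)$ as $R\to\infty$. Mollification increases neither this seminorm nor the $L^2$ norm, and changes the value at zero arbitrarily little. Rescaling the argument and the values by factors close to one gives a bump whose squared integral is at most $\int g^2+o(1)$. ∎

**Lemma 5.** *For each $\eta>0$ there is an integer $m$ with the following property. Partition $[-m,m)^d$ into cubes $c$ of side $1/m$, and let $\mu_c$ be any probability measure on $c$. Then there are weights $w_c$ such that, for all $g$ with $[g]_s<\infty$,*

$$
\Big|\sum_cw_c\mu_c(g)-g(0)\Big|\le(1+\eta)\Big(1-\frac1q\Big)[g]_s,
$$

*and*

$$
m^d\sum_cw_c^2\le\frac{1+\eta}{q^2\kappa},\qquad m^d\max_c|w_c|\le\frac{1+\eta}{q\kappa}.
$$

*Proof.* It suffices to take an arbitrary family of measures for each $m$ and to prove the bounds for all large $m$. Write $\mu(g)=(\mu_c(g))_c$ and $\langle y,y'\rangle=m^{-d}\sum_cy_cy'_c$, with norm $\|\cdot\|_m$. Let $y$ be the point of least norm in the closure of the convex set

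$$
\{\mu(g):[g]_s\le1,\ g(0)=1\}.
$$

Testing with bumps gives $\limsup\|y\|_m^2\le\kappa$. Choose a feasible $g_m$ with $\max_c|\mu_c(g_m)-y_c|\le m^{-d}$. Then $\|\mu(g_m)-y\|_m\to0$.

*Step 1: $\|y\|_m^2\to\kappa$ and $\limsup\max_c|y_c|\le1$.* Let $Q\subset[-m,m)^d$ be a unit cube with integer vertices. For large $m$, inequality (3) remains true with $\|g\|_{L^2(Q)}$ replaced by $(m^{-d}\sum_{c\subset Q}\mu_c(g)^2)^{1/2}$. Indeed, for a polynomial of degree at most $\ell$ these two quantities differ by at most $Cm^{-1}\|g\|_{C^\ell(Q)}$, which can be absorbed into the left side. Taylor's formula gives the general case.

Thus the $g_m$ are uniformly bounded in $C^\ell([-m,m]^d)$ and have a common modulus of continuity there. Every subsequence has a further subsequence converging in $C^\ell$ on compact sets to a feasible $g_*$. Along it,

$$
\kappa\le\int g_*^2\le\liminf\|y\|_m^2\le\kappa .
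$$

This proves the first claim, and Lemma 4 gives $|g_*|\le1$.

Suppose that $|g_m(u_m)|\ge1+\varepsilon$ along such a subsequence, with $u_m\in[-m,m]^d$. A bounded subsequence of $(u_m)$ would contradict $|g_*|\le1$. If $\|u_m\|\to\infty$, equicontinuity shows that the cells near $u_m$ contribute a fixed positive amount to $\|y\|_m^2$. Then $\liminf\|y\|_m^2>\int g_*^2=\kappa$, again a contradiction.

*Step 2: the weights.* If $[g]_s\le1$, both functions $1\pm(g-g(0))$ are feasible. The projection inequality gives

$$
|\langle y,\mu(g)\rangle-g(0)\langle y,1\rangle|\le\langle y,1\rangle-\|y\|_m^2 .
$$

Set $\tau=\|y\|_m^2/\langle y,1\rangle\in(0,1]$ and $w_c=m^{-d}y_c/\langle y,1\rangle$. By homogeneity,

$$
\Big|\sum_cw_c\mu_c(g)-g(0)\Big|\le(1-\tau)[g]_s .
$$

Moreover, $m^d\sum_cw_c^2=\tau^2/\|y\|_m^2$ and $m^d\max_c|w_c|=\tau\max_c|y_c|/\|y\|_m^2$.

It remains to show that $\tau\to1/q$. For a bump $g$ and $t>0$, apply the last display to $g_t=t\,g(\cdot/t^{1/s})$. Cauchy–Schwarz gives

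$$
t\le1-\tau+\tau\|\mu(g_t)\|_m/\|y\|_m .
$$

Here $\|\mu(g_t)\|_m\to t^q\|g\|_{L^2}$. By Lemma 4, every limit point $\bar\tau$ of $\tau$ satisfies $t\le1-\bar\tau+\bar\tau t^q$ for all $t>0$. Equality holds at $t=1$, so differentiation gives $q\bar\tau=1$. ∎

### A.3 Estimation of variance

Put $\phi(y)=y^2/(2+4qy/\lambda)$ for $y\ge0$. Since $\phi(y)/y$ increases, $\phi$ is increasing and superadditive.

**Lemma 6.** *Let $A$ depend only on the covariates, with $B=B(A)$ and $S=S(A)$ finite. Let $T=\mathbf Y^\top A\mathbf Y$ have conditional variance $V$. Then*

$$
|\mathbb E_XT-\sigma^2(x)|\le B,\qquad 2\sum_iA_{ii}^2\sigma^4(X_i)\le V\le\theta^2S^2,
$$

$$
\mathbb P_X\big(\pm(T-\mathbb E_XT)\ge y\big)\le\exp\{-\phi(y/\theta)/S^2\},\qquad y\ge0 .
$$

*The conditional law of $(T-\mathbb E_XT)/\sqrt V$ tends to $\mathcal N(0,1)$ whenever $\theta S^2/\sqrt V\to0$.*

*Proof.* We have $\mathbb E_XT=\sum_iA_{ii}\sigma^2(X_i)+\mathbf f^\top A\mathbf f$ and

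$$
V=2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2+4\|\Sigma^{1/2}A\mathbf f\|^2 .
$$

The bounds on the bias and on $V$ follow.

Let $a_i$ be the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$, and let $a=\max_i|a_i|$. Then $a\le\theta qS^2/\lambda$. After a rotation, $T-\mathbb E_XT=\sum_i\{a_i(Z_i^2-1)+b_iZ_i\}$ with independent standard normal $Z_i$ and $V=\sum_i(2a_i^2+b_i^2)$. For $2a|t|<1$, its log-Laplace transform equals

$$
\sum_i\Big\{-ta_i-\tfrac12\log(1-2ta_i)+\frac{t^2b_i^2}{2(1-2ta_i)}\Big\}\le\frac{t^2V}{2(1-2a|t|)} .
$$

Chernoff's bound with $|t|=y/(V+2ay)$ gives the tail bound $\exp\{-y^2/(2V+4ay)\}$, which implies the stated one. The transform also equals $\frac12t^2V(1+O(a|t|))$ as $a|t|\to0$, which gives the normal limit. ∎

**Lemma 7.** *Let Assumption 3 hold and $\eta\in(0,1/2]$. There is $C_\eta$ such that the following holds for every $h\le\rho/C_\eta$, with probability at least $1-C_\eta e^{-np_0h^d/C_\eta}$. Some matrix $A$ satisfies*

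$$
B(A)\le(1+\eta)\Big(1-\frac1q\Big)Lh^s+C_\eta e_n,
$$

$$
S(A)\le(1+3\eta)\frac{\sqrt2\,(\lambda+\omega(C_\eta h)+C_\eta e_n)}{q\sqrt{\kappa np_0h^d}},
$$

*and moreover $\widehat R\le C_\eta\{h^{2s_f}+(np_0h^d)^{-1}\}$.*

*Proof.* Take $m$ from Lemma 5. Partition $x+h[-m,m)^d$ into cells $c$ of side $h/m$. Each expected count is at least $N=np_0h^d/m^d$. By Chernoff's bound, all counts satisfy $N_c\ge(1-\eta)N$, except with probability at most $(2m^2)^de^{-\eta^2N/2}$. We work on this event.

Let $D$ be the dimension of the space of polynomials of degree less than $s_f$. We may assume $N\ge2D/\eta$, since otherwise the claim is vacuous for large $C_\eta$. Split each cell into $\lfloor(\eta N/(2D))^{1/d}\rfloor^d$ equal subcubes. Their diameter is at most $C_\eta(np_0)^{-1/d}$.

Let $P_c$ project onto the vectors supported on $\{i:X_i\in c\}$ and orthogonal to all piecewise polynomials of degree less than $s_f$ on these subcubes. Its rank $n_c$ satisfies

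$$
n_c\ge N_c-\eta N/2\ge(1-\eta)N_c\ge(1-\eta)^2N .
$$

By Taylor's formula, $\|P_c\mathbf g\|^2\le C_\eta n_ce_n$ for $g\in\mathcal F$.

Let $\mu_c$ put mass $(P_c)_{ii}/n_c$ at $(X_i-x)/h$. This is a probability measure. Take the weights of Lemma 5 and set

$$
A=\sum_cw_cP_c/n_c .
$$

Then $\sum_iA_{ii}g(X_i)=\sum_cw_c\mu_c(g(x+h\,\cdot))$ and $\sum_c|w_c|\le C_\eta$. These facts give the bound on $B(A)$.

Put $W^2=(1+\eta)/\{(1-\eta)^2q^2\kappa np_0h^d\}$. The projectors are mutually orthogonal, so

$$
\|A\|_F^2\le W^2,\qquad\|A\|_{\rm op}\le qW^2,\qquad\sup_{g\in\mathcal F}\|A\mathbf g\|^2\le C_\eta e_nW^2 .
$$

The entries of $\Lambda$ for points in the cells are at most $\lambda+\omega(\sqrt d\,mh)$. Since $\sqrt{1+\eta}/(1-\eta)\le1+3\eta$, the bound on $S(A)$ follows.

For $\widehat R$, repeat the first paragraph using Lemma 5 with $s_f$ in place of $s$. Let $\mu_c$ be the empirical measure of the rescaled points in $c$, and give each of these observations the weight $w_c/N_c$. The bias is at most $C_\eta h^{s_f}$, and $\mathbf w^\top\Lambda\mathbf w\le C_\eta/(np_0h^d)$. ∎

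**Corollary 8.** *Let $p$ be continuous and positive at $x$, and let $\eta\in(0,1/2]$. Suppose $b_n\to0$ and $b_n/e_n\to\infty$, and put $z_n=(b_n/r_n)^q$. For large $n$, with a constant that may depend on $p$,*

$$
\mathbb P\big(\delta(z_n)>(1+6\eta)b_n\big)\le C_\eta\exp(-nb_n^{d/s}/C_\eta).
$$

*Proof.* Apply Lemma 7 with $p_0=(1-\eta)p(x)$, a small fixed $\rho$, and $2Lh^s=b_n$. The definition of $r_n$ gives $\sqrt2\lambda/\sqrt{\kappa np(x)h^d}=b_n/z_n$. Hence

$$
\frac{2B(A)+z_nS(A)}{b_n}\le(1+\eta)\Big(1-\frac1q\Big)+\frac{1+3\eta}{q\sqrt{1-\eta}}+o(1),
$$

which is less than $1+6\eta$ for large $n$. ∎

### A.4 Error of the scan

Put $\Delta'=|\sigma^2(x)-(\lambda-\gamma)|$. The scan *errs* if it places $\sigma^2(x)$ on the wrong side of $\lambda-\gamma$.

**Proposition 9.** *Let $j\ge k_0$ be an integer with $\delta(j)\le\Delta'\wedge\lambda$, and put $\varepsilon=\delta(j)/\lambda$. Then*

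$$
\mathbb P_X(\text{the scan errs})\le(9+8q)\exp\Big\{-\frac{(j-\sqrt j)^2}{2(1+2q\varepsilon)^3}\Big\}. \tag{4}
$$

*Separately, whenever $\theta\le2$,*

$$
\mathbb P_X(\text{some index is significant on the wrong side})\le\sum_{k\ge k_0}e^{-k/(8+8q)}. \tag{5}
$$

*Proof.* An active $k$ satisfies $\sqrt kS_k\le\lambda$. Therefore

$$
\phi(\sqrt kS_k/2)/S_k^2\ge k/(8+8q). \tag{6}
$$

If $k$ is significant on the wrong side, then $T_k$ deviates from its conditional mean by at least $\Delta'+\sqrt kS_k$ in a specified direction. Lemma 6 and (6) prove (5).

For $k>j$, adding the two optimality inequalities from (2) gives $(k-j)(S_k-S_j)\le0$. Thus $S_k\le S_j$. Also $\theta\le1+\Delta'/\lambda$, so for $0\le u\le\lambda+\delta(j)$,

$$
\frac{\Delta'-\delta(j)+u}{\theta}\ge\frac{\Delta'-\delta(j)+u}{1+\Delta'/\lambda}\ge\frac u{1+\varepsilon}. \tag{7}
$$

The second inequality holds because the middle expression is nondecreasing in $\Delta'$.

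If the scan errs, one of the following two cases occurs.

*Case 1: $j$ is not significant on the correct side.* Then $T_j$ deviates by at least

$$
\Delta'-2B_j-\sqrt jS_j=\Delta'-\delta(j)+(j-\sqrt j)S_j .
$$

By Lemma 6, (7) and $jS_j\le\varepsilon\lambda$, this has probability at most the exponential in (4).

*Case 2: some active $k>j$ is significant on the wrong side.* Since $\delta(j)\ge jS_j\ge jS_k$, the deviation of $T_k$ is at least $\Delta'-\delta(j)+u$, where $u=(j+\sqrt k)S_k\le\delta(j)+\lambda$. By Lemma 6, (7), the superadditivity of $\phi$ and (6), its probability is at most

$$
\exp\Big\{-\frac{j^2}{2(1+2q\varepsilon)^3}-\frac k{8+8q}\Big\}.
$$

Since $\sum_{k\ge1}e^{-k/(8+8q)}\le8+8q$, summing proves (4). ∎

### A.5 From the error of the scan to the risk

Let $\pi$ be the probability of the answer "low" if $\sigma^2(x)\ge\lambda$, and of the answer "high" otherwise.

**Lemma 10.** *Under Assumptions 1–3, $\mathcal E\le C\theta\vartheta_n+\Delta\pi$. If $\sigma^2(x)\ge\lambda$, then also $\mathcal E\le C_m(\vartheta_n+\Delta)\pi^{1-1/m}$ for every $m>1$.*

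*Proof.* *Step 1: moments of $\widehat R$.* We claim that

$$
\|\widehat R\wedge\lambda\|_{L^m}\le C_m\vartheta_n . \tag{8}
$$

This is trivial if $\vartheta_n>1$. Otherwise, take $\eta=1/2$ in Lemma 7 and set

$$
h_0=\min\{(np_0)^{-1/(2s_f+d)},\ \rho/C_\eta\}.
$$

Then $np_0h_0^d\ge c$. For each integer $i\ge0$ with $2^ih_0\le\rho/C_\eta$, the lemma gives

$$
\mathbb P(\widehat R>C4^{is_f}\vartheta_n)\le C\exp(-c2^{id}np_0h_0^d).
$$

Summing over these levels bounds $\mathbb E(\widehat R\wedge\lambda)^m$ by $C_m\vartheta_n^m+C\lambda^me^{-cnp_0\rho^d}$. The last term is at most $C_m(np_0\rho^d)^{-m}$, which proves (8).

*Step 2: the global check.* For the cells of Section 3.2, put $\chi_c=\|\Pi_c\xi\|$. Given the covariates, the $\chi_c^2$ are independent chi-square variables with $\nu_c$ degrees of freedom. For $X_i\in c$ we have $|\sigma(X_i)-\sigma(u_c)|\le\sqrt{\omega(D_n)}$. Together with Taylor's formula for $f$, this gives

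$$
\Big\{\sum_c\big(\|\Pi_c\mathbf Y\|-\sigma(u_c)\chi_c\big)^2\Big\}^{1/2}\le L_fD_n^{s_f}\sqrt n+\sqrt{\omega(D_n)}\,\|\xi\|. \tag{9}
$$

Suppose that $\sigma^2(x)<\lambda$, and put $H=\sqrt{\lambda+\omega(R_n)}$. For $\nu_c>0$,

$$
\mathbb E_X(\chi_c-\sqrt{\nu_c})^2\le\mathbb E_X(\chi_c^2-\nu_c)^2/\nu_c=2 .
$$

Hence $\mathbb E_XG(\sigma^2)\le\overline G_n-H\sqrt{2\log n}$. Also, $G(\sigma^2)$ is $H$-Lipschitz in $\xi$. So condition 3 fails with probability at most $1/n$. This is at most $C\vartheta_n$, because $p_0\rho^d\le C$.

*Step 3: the prediction.* Given the covariates, $\widehat f-f(x)$ is Gaussian with second moment at most $\theta\widehat R$. By Cauchy–Schwarz, $(\widehat f-f(x))^2\le\theta\widehat R(1+Z^2)$, where $Z$ is standard normal and independent of the covariates. Acceptance requires $\widehat R\le\lambda$. By (8), the first term of (1) is therefore at most $C\theta\vartheta_n$.

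If $\sigma^2(x)<\lambda$, then $\Delta\le\lambda$, and conditions 2 and 3 fail with total probability at most $C\vartheta_n$. If $\sigma^2(x)\ge\lambda$, acceptance has probability at most $\pi$. This proves the first claim.

On acceptance we also have $\theta\widehat R\le(\widehat R\wedge\lambda)+\Delta$. Hölder's inequality and (8) give the second claim. ∎

## Appendix B. Proof of Theorem 1

We show that, for constants independent of $k_0$,

$$
J(\Delta')\ge C_1k_0^2\quad\Longrightarrow\quad\mathbb P(\text{the scan errs})\le Ce^{-cJ(\Delta')}. \tag{10}
$$

Put $t=\min\{\Delta',\lambda,1\}$. The premise gives $\Delta'\ge C_0e_n$ and $np_0\ge C_1$. Hence $e_n/t$ is as small as we wish once $C_0$ and $C_1$ are large.

Apply Lemma 7 with $\eta=1/2$ and $h=c_0(t^{1/s}\wedge\rho)$, where $c_0$ is small. Then $np_0h^dt^2\asymp J(\Delta')$. Except with probability $Ce^{-cJ(\Delta')}$, some matrix $A$ satisfies

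$$
2B(A)\le t/2,\qquad S(A)\le Ct/\sqrt{J(\Delta')}.
$$

For $j=\lfloor c_1\sqrt{J(\Delta')}\rfloor$ with $c_1$ small, we get $\delta(j)\le t$. If $C_1$ is large, then $j\ge k_0\ge4$, so $j-\sqrt j\ge j/2$. Now (4) gives (10).

If $C$ may depend on $k_0$, the conclusion of (10) holds without the premise. When $\sigma^2(x)\ge\lambda$, we have $\Delta'=\Delta+\gamma$, and we use the second claim of Lemma 10 with $m=2$. When $\sigma^2(x)<\lambda$, we use the first claim. Here $\Delta'=\Delta-\gamma$ if $\Delta>\gamma$, and otherwise we bound $\pi$ by one.

Finally, let $2s_f/d\ge s/(2s+d)$ and $t<C_0e_n$. The expression for $J(t)$ without its indicator is at most $np_0\min\{1,t^{2q}\}\le C$. Dropping the indicator thus changes only the constants. ∎

## Appendix C. Proof of Theorem 2

Constants may now depend on $p$. We use two preliminary facts.

First, let $g$ be a bump and put $\iota=(\int g^2/\kappa)^{1/2}$. By Lemma 4, $\iota$ can be arbitrarily close to one. For $b_n\to0$ with $b_n\gtrsim r_n$, define

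$$
g_n(u)=b_n\,g((u-x)/h),\qquad 2Lh^s=b_n .
$$

Then $g_n(x)=b_n$ and $[g_n]_s\le2L$. If $s>1$, the Lipschitz constant of $g_n$ tends to zero. Hence, for any numbers $\lambda_n\to\lambda$, the variances $\lambda_n\pm g_n/2$ with $f=0$ give instances in $\mathcal P$ for large $n$. By the continuity of $p$ at $x$,

$$
n\,\mathbb E\,g_n(X_1)^2=(1+o(1))\,2\lambda^2\iota^2(b_n/r_n)^{2q}. \tag{11}
$$

Since $nh^d\to\infty$, Chebyshev's inequality shows that the ratio of $\sum_ig_n(X_i)^2$ to its mean tends to one in probability.

Second, the data processing inequality gives, for any event $F$,

$$
\mathrm{KL}(Q\,\|\,P)\ge Q(F)\log\frac1{P(F)}-\log2. \tag{12}
$$

For normal laws with a common mean and variances $v$ and $\sigma^2$, the divergence is $-\log\psi(v/\sigma^2)$. As $t\to1$, we have $-\log\psi(t)\sim(t-1)^2/4$.

### C.1 Part (a)

**Lower bound from the variance.** Take $b_n=z_0^{1/q}r_n$. Let $P_\pm$ be the laws of the sample for $f=0$ and $\sigma_\pm^2=\lambda\pm g_n/2$. Put $t_i=\sigma_+^2(X_i)/\sigma_-^2(X_i)$. Under $P_-$,

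$$
\log\frac{dP_+}{dP_-}=\frac12\sum_i\{(1-1/t_i)\xi_i^2-\log t_i\}.
$$

Here $\max_i|t_i-1|\to0$, and $\sum_i(t_i-1)^2\to2\iota^2z_0^2$ in probability by (11). By Lyapunov's theorem, applied given the covariates, the log-likelihood ratio tends in law to $\mathcal N(-\iota^2z_0^2/2,\ \iota^2z_0^2)$.

The two error probabilities of any procedure therefore sum to at least

$$
\mathbb E_-\min\{1,dP_+/dP_-\}\longrightarrow2\Phi(-\iota z_0/2).
$$

Both instances have gap $b_n/2$. Letting $\iota\downarrow1$ in (1) shows that the minimax risk is at least $(C_*-o(1))r_n$.

**Lower bound from the mean.** Take $\sigma^2\equiv\lambda-\Delta$ with $0<\Delta\le\lambda/2$. Let $f_0=0$ and $f_1=L_fh^{s_f}g((\cdot-x)/h)$, where $g$ is a bump for smoothness $s_f$ and $h=cn^{-1/(2s_f+d)}$. The divergence between the sample laws is at most $Cnh^{2s_f+d}$. For small $c$, their total variation distance is thus at most $1/2$.

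For any action, the two excess losses sum to at least $\min\{2\Delta,f_1(x)^2/2\}$. Hence every procedure satisfies

$$
\sup_{\sigma^2(x)=\lambda-\Delta}\mathcal E\ge c(\Delta\wedge\vartheta_n). \tag{13}
$$

Taking $\Delta=\lambda/2$ completes the lower bound of order $r_n+\vartheta_n$.

**Upper bound on the order.** On $\mathcal P$ we have $\Delta\le\lambda$. Thus

$$
J(\Delta)\ge c(\Delta/r_n)^{2q}\qquad\text{if }\Delta\ge C_0e_n. \tag{14}
$$

Since $e_n\lesssim\vartheta_n$, Theorem 1 gives $\sup_{\mathcal P}\mathcal E\lesssim r_n+\vartheta_n$.

**Upper bound on the constant.** Suppose that $\vartheta_n=o(r_n)$. On $\mathcal P$ we have $\theta\le2$, so by Lemma 10 it suffices to bound $\Delta\pi/r_n$. Take any sequence of instances in $\mathcal P$, and pass to a subsequence along which $\Delta/r_n\to t\in[0,\infty]$.

*Case 1: $t>k_0$.* Since $q>1$, inequality (14) gives the premise of (10) when $k_0$ is large. Hence

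$$
\limsup_n\Delta\pi/r_n\le\sup_{u\ge k_0}Cue^{-cu^2},
$$

which tends to zero as $k_0\to\infty$.

*Case 2: $t\le k_0$.* By (5), indices that are significant on the wrong side contribute at most $Ck_0e^{-ck_0}$ to $\limsup\Delta\pi/r_n$. Any other error requires $T_{z_0}$ to fall on the wrong side of $\lambda$.

Write $B=B_{z_0}$, and let $V$ be the conditional variance of $T_{z_0}$. Since $\theta\to1$, Lemma 6 and Corollary 8 give

$$
2B+z_0\sqrt V\le\theta\,\delta(z_0)\le(z_0^{1/q}+o_P(1))\,r_n. \tag{15}
$$

For any fixed $z>0$, construct $g_n$ with $b_n=z^{1/q}r_n$. On its support, $\sigma^2\to\lambda$ uniformly. The definition of $B$, Cauchy–Schwarz, the lower bound on $V$ in Lemma 6 and (11) give

$$
z^{1/q}r_n\le2B+\sum_i(A_{z_0})_{ii}\,g_n(X_i)\le2B+(\iota z+o_P(1))\sqrt V. \tag{16}
$$

The pair $(B,\sqrt V)/r_n$ is tight by (15). By (15) and (16), any of its limits in law $(\bar B,\bar S)$ almost surely satisfies $2\bar B+z\bar S\ge z^{1/q}$ for all $z>0$, with equality at $z_0$. This line is therefore the tangent at $z_0$. So the pair converges in probability to

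$$
\bar B=\tfrac12(1-1/q)z_0^{1/q},\qquad\bar S=z_0^{1/q-1}/q .
$$

As $S_{z_0}=O_P(r_n)$, the normal limit in Lemma 6 applies. The contribution of $T_{z_0}$ to $\limsup\Delta\pi/r_n$ is thus at most

$$
t\,\Phi\big(-(t-\bar B)/\bar S\big).
$$

This function of $t$ is log-concave. The line $(t-\bar B)/\bar S$ is tangent to $(2t)^q/2$ at $t_0=z_0^{1/q}/2$, and $t_0$ maximizes $t\,\Phi(-(2t)^q/2)$. Hence $t_0$ is a stationary point of the log-concave function, and so its maximizer. The maximum equals $C_*$.

Letting $k_0\to\infty$ proves (a). ∎

### C.2 Part (b)

**Upper bounds.** Fix $\eta\in(0,1/2]$. Apply Corollary 8 with $b_n=\Delta_n/(1+6\eta)$, and put $j=\lfloor z_n\rfloor\to\infty$. Then $\delta(j)\le\Delta_n$, except with probability $C_\eta\exp(-nb_n^{d/s}/C_\eta)$. This exception is negligible, since $E_n\asymp nb_n^{2+d/s}=o(nb_n^{d/s})$.

In (4) we have $\varepsilon\le\Delta_n/\lambda\to0$. Uniformly over instances with gap $\Delta_n$,

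$$
\pi\le\exp\{-(1-o(1))(1+6\eta)^{-2q}E_n\}.
$$

Both upper bounds follow from Lemma 10 on letting $\eta\downarrow0$ and $m\to\infty$.

**Lower bounds.** Fix $\eta>0$ and construct $g_n$ with $b_n=(1+\eta)\Delta_n$. Choose a sign. Let $P$ and $Q$ be the sample laws with $f=0$ and respective variances

$$
\sigma^2=\lambda\pm\big(\Delta_n-\tfrac12b_n+\tfrac12g_n\big),\qquad
v=\lambda\pm\big(\Delta_n-\tfrac12b_n-\tfrac12g_n\big).
$$

Then $\sigma^2(x)=\lambda\pm\Delta_n$ and $v(x)=\lambda\mp\eta\Delta_n$.

Let $F$ be the event that the decision is wrong for $P$, and hence right for $Q$. By (1) and the assumed worst-case bound,

$$
Q(F^c)\le\frac{C(r_n+\vartheta_n)}{\eta\Delta_n}\longrightarrow0 .
$$

By (11), $\mathrm{KL}(Q\,\|\,P)=(1+o(1))\,\iota^2(1+\eta)^{2q}E_n$. Apply (12), use $\mathcal E\ge\Delta_nP(F)$, and let $\eta\downarrow0$ and $\iota\downarrow1$. This gives the lower bound $\Delta_ne^{-(1+o(1))E_n}$ on both sides of the threshold. Inequality (13) supplies the term $\vartheta_n$. By part (a), these lower bounds apply to Algorithm 1. ∎

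### C.3 Part (c)

We have $0\le\psi\le1$, with $\psi(t)=1$ only at $t=1$. On a small ball around $x$, the ratios $v/\sigma^2$ for $v\in\mathcal V_\lambda$ are uniformly below one. Thus $\Psi<1$. Taking $v\equiv\lambda$ shows that $\Psi>0$.

**Lower bound.** Take $v\in\mathcal V$ with $v>0$ and $v(x)<\lambda$. Put

$$
Z=\int\psi(v/\sigma^2)\,p,\qquad p'=p\,\psi(v/\sigma^2)/Z .
$$

The density $p'$ is continuous and positive at $x$. By the chain rule, the divergence of $(p',f,v)$ from $(p,f,\sigma^2)$ is $-\log Z$ per observation.

A consistent procedure accepts under $(p',f,v)$ with probability tending to one. Hence (12) and (1) give $\liminf\mathcal E^{1/n}\ge Z$. For a general $v\in\mathcal V_\lambda$, apply this to $(1-\eta)v+\eta\lambda/2$ and let $\eta\downarrow0$ by dominated convergence. Taking the supremum gives $\Psi$. Algorithm 1 is consistent by Theorem 1, so the bound applies to it.

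**Upper bound.** Fix $R>0$, $H>1$ and $\varepsilon,\eta\in(0,1)$. Let $\mathcal C$ be the set of cells from Section 3.2 that meet the ball of radius $R$ around $x$. For large $n$ they cover this ball and lie in the closed ball $K$ of radius $R+1$.

The functions $\sqrt v/\sigma$, $v\in\mathcal V_\lambda$, are uniformly bounded and equicontinuous on $K$. Choose finitely many $v_l\in\mathcal V_\lambda$ that give an $\eta$-net of this family in the supremum norm on $K$.

Suppose that the algorithm accepts and $\|\xi\|\le H\sqrt n$. We use condition 3, inequality (9), the relation $\overline G_n=o(\sqrt n)$ and $\min_K\sigma>0$. For large $n$ they imply that, for some $l$,

$$
\sum_{c\in\mathcal C}\big(\chi_c-\sqrt{\nu_ct_c}\big)^2\le4\eta^2n,\qquad t_c=\frac{v_l(u_c)}{\sigma^2(u_c)} .
$$

Call this event $F_l$. On it, Cauchy–Schwarz gives $\sum_{c\in\mathcal C}|\chi_c^2-\nu_ct_c|\le C_R\eta n$, where $C_R$ does not depend on $\eta$ or $\varepsilon$.

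Put $a_c=\frac12\{1-(t_c+\varepsilon)^{-1}\}$. Then

$$
|a_c|\le1/\varepsilon,\qquad a_ct_c\ge(t_c-1)/2,\qquad\mathbb E_Xe^{a_c\chi_c^2}=(t_c+\varepsilon)^{\nu_c/2}.
$$

Markov's inequality for $\exp(\sum_ca_c\chi_c^2)$ yields

$$
\mathbb P_X(F_l)\le e^{C_R\eta n/\varepsilon}\prod_{c\in\mathcal C}\psi_\varepsilon(t_c)^{\nu_c},\qquad\psi_\varepsilon(t)=\sqrt{(t+\varepsilon)e^{1-t}} .
$$

The numbers $|\log\psi_\varepsilon(t_c)|$ and $N_c-\nu_c$ are uniformly bounded, and $K_n=o(n)$. Replacing $\nu_c$ by $N_c$ therefore costs a factor $e^{o(n)}$. The resulting product factorizes over the i.i.d. covariates. Since $\psi_\varepsilon\le\psi+\sqrt{e\varepsilon}$ and $\psi(v_l/\sigma^2)$ is uniformly continuous on $K$,

$$
\mathbb E\prod_{c\in\mathcal C}\psi_\varepsilon(t_c)^{N_c}\le\big\{\Psi+\sqrt{e\varepsilon}+\mathbb P(\|X_1-x\|>R)+o(1)\big\}^n .
$$

Also $\mathbb P(\|\xi\|>H\sqrt n)\le e^{-(H-1)^2n/2}$. Take a union bound over the finite net, and let $n\to\infty$, $H\to\infty$, $\eta\to0$, $\varepsilon\to0$ and $R\to\infty$, in this order. This gives

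$$
\limsup_n\mathbb P(\widehat\alpha=0)^{1/n}\le\Psi .
$$

The Hölder argument in Step 3 of Lemma 10 gives $\mathcal E\le C_m(\vartheta_n+\Delta)\,\mathbb P(\widehat\alpha=0)^{1-1/m}$. Letting $m\to\infty$ completes the proof. ∎

### C.4 Proof of Corollary 3

Fix $a\in(0,1)$ with $(1-a)\sigma^2(x)<\lambda$. Take $\varphi\in C_c^\infty$ supported within distance $\varepsilon$ of $x$, with $0\le\varphi\le a$ and $\varphi(x)=a$. For $v=\sigma^2(1-\varphi)$, the divergence of $(p,f,v)$ from $(p,f,\sigma^2)$ is at most $C_a\,\mathbb P(\|X_1-x\|\le\varepsilon)$ per observation. By (12) and (1),

$$
\liminf_n\frac1n\log\mathcal E\ge-C_a\,\mathbb P(\|X_1-x\|\le\varepsilon).
$$

Letting $\varepsilon\to0$ proves the claim. ∎
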